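# A sharp second-order barrier for Toeplitz difference schemes for one-dimensional time distributed-order and Riesz space fractional diffusion-wave equations

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how accurate a difference scheme can be if it keeps the Toeplitz structure on which Gohberg–Semencul solvers rely. We consider the time distributed-order diffusion-wave equation on an interval, with a Riesz derivative of order $1<\beta<2$, zero initial and boundary values, and smooth sources vanishing to infinite order at $t=0$. The schemes are linear and time-invariant, on uniform grids with $\tau\le h^\delta$ for some fixed $\delta>0$.

We prove that no such scheme with Toeplitz coefficient matrices has error $o(h^2)$ for all these sources, whatever the matrix entries. This holds even if the source is supported in an interior subinterval and the error is measured only there. More generally, displacement rank $r\ge2$ limits the spatial order to $2\lfloor r/2\rfloor$. An example built from the continuous resolvent attains this order in the same interior setting. Finally, for a $C^2$ weight function, we show that the fractional centered difference scheme of Jian et al. has at most first order in space on the usual grid for this class of sources. A shift of the grid, which keeps its matrix symmetric positive definite and Toeplitz, gives second order in the interior.

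## 1 Introduction

Distributed-order diffusion-wave equations describe propagation in media whose memory has no single time scale [1]. When the spatial operator is also fractional, an implicit scheme requires a dense linear solve at each step. Fast methods therefore depend on the structure of the matrix, which on a uniform grid is usually Toeplitz.

Gao and Sun [2] treated the distributed-order wave equation with the classical second derivative in space, and obtained schemes of spatial orders two and four. Jian et al. [3] extended the second-order scheme to the problem

$$\int_1^2\omega(\alpha)\,{}^C_0D_t^{\alpha}u(x,t)\,d\alpha=\frac{\partial^\beta u(x,t)}{\partial|x|^\beta}+f(x,t),\qquad 0<x<1,\ 0<t\le T, \tag{1.1}$$

$$u(x,0)=u_t(x,0)=0,\qquad u(0,t)=u(1,t)=0, \tag{1.2}$$

and solved the resulting symmetric positive definite (SPD) Toeplitz systems by the Gohberg–Semencul formula (GSF) [4]. Here ${}^C_0D_t^\alpha$ is the Caputo derivative, $\omega\ge0$ and $0<\int_1^2\omega\,d\alpha<\infty$. The Riesz derivative is $-(-\Delta)^{\beta/2}$ applied to the zero extension of $u$. We have scaled the length and the diffusion coefficient to one, and we assume $1<\beta<2$ throughout.

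Many Toeplitz approximations of the Riesz derivative are available. Çelik and Duman [5] proved that the fractional centered difference has second order. Zhao et al. [6] derived a compact fourth-order formula, and Ding et al. [7] gave formulas of still higher order. Wang and Wang [8] recently treated the tempered case. These estimates, like the one in [3], assume that the solution is smooth up to the boundary.

For a smooth source, however, the solution generally behaves like $x^{\beta/2}$ near $x=0$ [9]. Hao and Cao [10] recovered accuracy by extrapolation and correction. Chen et al. [11] obtained second order on graded meshes, which give up the Toeplitz structure. Borthagaray et al. [12] studied interior errors of finite element methods. All these results concern particular methods. Limits that hold for a whole matrix class are known for preconditioners [13], but we know of none for the accuracy of Toeplitz discretizations of (1.1). Approximation theory alone gives no interior bound, since the solution is $C^\infty$ there.

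We pursue two aims.

1. **To find the best order allowed by the structure.** For linear time-invariant schemes with $\tau\le h^\delta$, displacement rank $r\ge2$ limits the interior order to $2\lfloor r/2\rfloor$ for generic smooth interior sources (Theorems 4.1 and 4.2). This order is attained for such sources (Theorem 5.1). Toeplitz schemes, including compact ones, have $r\le2$. Thus the fourth-order schemes available for $\beta=2$ have no analogue for $\beta<2$ and general smooth sources.
2. **To reach the barrier with the solver of [3].** For $\omega\in C^2[1,2]$ and smooth sources that are flat at $t=0$, the scheme of [3] has second order in the interior once its grid is shifted (Theorem 6.1). On the usual grid it has at most first order (Theorem 6.2).

The obstruction comes from the GSF itself. The derivative of the exact Green function along the diagonal direction has rank two. For a Toeplitz inverse, it is the *difference* along the diagonal that has rank two. The corresponding difference quotient of the exact Green function is an average of rank-two kernels, and its singular values on suitable test functions have sizes $1,1,h^2,h^2,h^4,h^4,\dots$.

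Several of our tools are known. Displacement rank is due to Kailath et al. [14]. Continuous versions of the GSF go back to [4, 15]. For the fractional Laplacian, the identity we use is a form of the integration by parts formula of Ros-Oton and Serra [16]; see also Djitte and Sueur [17]. Shifting a boundary to remove a leading error is familiar for discretely monitored diffusions [18, 19]. The fractional centered difference matrix has a pure Fisher–Hartwig symbol and can be inverted explicitly [20]. We prove the versions of the GSF and of the explicit identity that we need.

Section 2 defines the schemes, and Section 3 studies the continuous problem. The barrier is proved in Section 4 and its sharpness in Section 5. Section 6 analyzes the scheme of [3] on both grids. Section 7 gives a closed-form example, and Section 8 concludes.

## 2 The class of difference schemes

In this section, we define the schemes and bound their displacement rank.

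Put $s=\beta/2\in(\frac12,1)$ and $\rho(x)=x(1-x)$. A *smooth source* is a function $f\in C^\infty([0,1]\times\mathbb R)$ that vanishes for $t\le0$. By causality we may assume that it also vanishes for large $t$.

Fix $\Omega=(x_-,x_+)$ with $0<x_-<x_+<1$. Let $\mathcal D$ be the Fréchet space of real $C^\infty$ functions supported in $\overline\Omega$. Fix also $0\le\chi\in C_c^\infty(\mathbb R)$ with $\chi(t)=0$ for $t\le0$ and $\chi(t)>0$ for small $t>0$. The lower bounds use only the sources $\chi(t)g(x)$ with $g\in\mathcal D$.

Let $\tau=T/N$ and $t_n=n\tau$. The nodes $x_i=x_0+ih$, $1\le i\le M-1$, lie in $[0,1]$ and include all points of $x_0+h\mathbb Z$ in $\overline\Omega$. The offset $x_0$ is arbitrary. We identify functions with their vectors of nodal values and write

$$F^n=f(\cdot,t_n),\qquad (v,w)=h\sum_iv_iw_i,\qquad \|v\|^2=h\sum_i|v_i|^2,\qquad \|v\|_{1,\Omega}=h\sum_{x_i\in\Omega}|v_i|.$$

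A *scheme* is a linear time-invariant rule

$$u^n=\sum_{k=0}^nS_kF^{n-k},\qquad S(\zeta)=\sum_{k\ge0}S_k\zeta^k. \tag{2.1}$$

The real matrices $S_k$ may depend in any way on the grid, on $\beta$ and on $\omega$. The *displacement rank* of the scheme is the rank, over the field of formal Laurent series in $\zeta$, of

$$\nabla S=\big(S_{i+1,j+1}(\zeta)-S_{ij}(\zeta)\big)_{1\le i,j\le M-2}.$$

For the source $\chi g$, we denote the error by $e^n[g]=u^n-u(\cdot,t_n)$.

In practice a scheme is given by equations

$$\sum_{k=0}^nP_ku^{n-k}=\sum_{k=0}^nQ_kF^{n-k},\qquad \det P_0\ne0. \tag{2.2}$$

We call it a *Toeplitz scheme* if all $P_k$ and $Q_k$ are Toeplitz. They may be dense and nonsymmetric.

**Lemma 2.1.** *Let $m\ge1$. Suppose that each $P_k$ and $Q_k$ agrees with a Toeplitz matrix outside its first $m-1$ and last $m-1$ rows. Then (2.2) has displacement rank at most $2m$. In particular, a Toeplitz scheme has displacement rank at most two.*

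*Proof.* Let $P,Q$ be the generating series, so that $S=P^{-1}Q$. Let $Z$ be the lower shift matrix and $[B,Z]=BZ-ZB$. Then $[B,Z]_{i+1,j}=B_{i+1,j+1}-B_{ij}$ for $i,j\le M-2$, and

$$P[S,Z]=[Q,Z]-[P,Z]S .$$

Apart from their last columns, $[P,Z]$ and $[Q,Z]$ vanish outside the first $m$ and the last $m-1$ rows. Hence the first $M-2$ columns of $P[S,Z]$ lie in the span of $2m-1$ unit vectors and the last column of $[P,Z]$. Since $\nabla S$ is a submatrix of the first $M-2$ columns of $[S,Z]$, the claim follows. ∎

The scheme of [3] is the Toeplitz scheme

$$\sum_{k=0}^{n-1}\mu_k\frac{u^{n-k}-u^{n-k-1}}{\tau}+A_h\frac{u^n+u^{n-1}}2=\frac{F^n+F^{n-1}}2,\qquad u^0=0. \tag{2.3}$$

Here $A_h=h^{-\beta}G_\beta$, $G_\beta=(\hat g_{i-j})$, and

$$\hat g_k=\frac{(-1)^k\Gamma(2s+1)}{\Gamma(s-k+1)\Gamma(s+k+1)},$$

$$\mu(\zeta)=\sum_{k\ge0}\mu_k\zeta^k=\Delta\alpha\sum_{l=0}^{2J}c_l\,\omega(1+\gamma_l)\Big(\frac{1-\zeta}\tau\Big)^{\gamma_l}\Big(1+\frac{\gamma_l}2(1-\zeta)\Big),$$

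where $\Delta\alpha=1/(2J)$, $\gamma_l=l\Delta\alpha$, $c_0=c_{2J}=\frac12$, and $c_l=1$ otherwise.

**Lemma 2.2** ([2, 3, 5]). *We have $\sum_k\hat g_ke^{\mathbf ik\theta}=|2\sin(\theta/2)|^\beta$ and*

$$\hat g_k=-C_s\frac{\Gamma(|k|-s)}{\Gamma(|k|+1+s)}\quad(k\ne0),\qquad C_s=\frac{\Gamma(2s+1)\sin\pi s}{\pi}.$$

*The matrix $G_\beta$ is an SPD M-matrix. Moreover, $\sum_{n=1}^{n'}v_n\sum_{k=0}^{n-1}\mu_kv_{n-k}\ge0$ for all $n'$ and all real $v_1,\dots,v_{n'}$.*

## 3 Regularity and the continuous GSF

In this section, we collect the properties of the exact solution that are needed later.

Let $\mathcal A$ be the self-adjoint realization of $(-\Delta)^s$ in $L^2(0,1)$ with zero exterior values. Let $\lambda_1>0$ be its least eigenvalue, and put

$$\mathcal G=\mathcal A^{-1},\qquad R_z=(\mathcal A+z)^{-1},\qquad W(p)=\int_1^2\omega(\alpha)p^\alpha d\alpha,\qquad \langle v,w\rangle=\int_0^1vw\,dx .$$

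The pairing is bilinear. For a function of time, a hat denotes the Laplace transform. The solution of (1.1)–(1.2) for a smooth source is

$$u(\cdot,t)=\frac1{2\pi\mathbf i}\int_{\operatorname{Re}p=1}e^{pt}R_{W(p)}\hat f(p)\,dp . \tag{3.1}$$

Here $\hat f$ decays faster than any power of $|p|$, in every $C^j[0,1]$. Polynomial factors in $|p|$ are therefore harmless when we invert transforms.

**Lemma 3.1** ([21]). *The kernel of $\mathcal G$ is symmetric, and for $x<y$,*

$$\mathcal G(x,y)=\frac{(y-x)^{2s-1}}{\Gamma(s)^2}\int_0^{v}\big(\sigma(1+\sigma)\big)^{s-1}d\sigma,\qquad v=\frac{x(1-y)}{y-x}. \tag{3.2}$$

The usual form, with integrand $t^{s-1}(1+t)^{-1/2}$, is obtained by putting $t=4\sigma(1+\sigma)$. Note that $v(1+v)=\rho(x)\rho(y)/(y-x)^2$. In the variables $\xi=\log\frac x{1-x}$ and $\eta=\log\frac y{1-y}$, formula (3.2) becomes

$$\mathcal G(x,y)=\big(\rho(x)\rho(y)\big)^{s-1/2}\kappa(\xi-\eta),\qquad \kappa(\theta)=\frac{(2\sinh\frac{|\theta|}2)^{2s-1}}{\Gamma(s)^2}\int_{|\theta|}^\infty\Big(2\sinh\frac t2\Big)^{-2s}dt .$$

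Expansion at zero and at infinity shows that $\kappa$ is continuous and

$$|\kappa(\theta)|+|\kappa'(\theta)|\le C(1+|\theta|^{2s-2})e^{-|\theta|/2},\qquad \kappa(\theta)=\kappa_0e^{-|\theta|/2}+\kappa_1e^{-3|\theta|/2}+O(e^{-5|\theta|/2}). \tag{3.3}$$

In particular, $\mathcal G(x,y)$ is continuous on $[0,1]^2$ and vanishes on its boundary.

Let $\mathbb P_j$ denote the polynomials of degree at most $j$. Let $X^j_\gamma$ be the space of $v\in C^j(0,1)$ with finite norm $\max_{l\le j}\sup\rho^{\,l-\gamma}|v^{(l)}|$. Since $\partial_\xi=\rho\,\partial_x$ and $\rho\asymp e^{-|\xi|}$, this means that $\partial_\xi^lv=O(e^{-\gamma|\xi|})$ for $l\le j$.

**Lemma 3.2.** *For every $j\ge0$, the operator $\mathcal G$ is bounded*

*(i) from $X^j_{s-1}$ to $X^{j+1}_s$;*

*(ii) from $\mathbb P_1\oplus X^j_s$ to $\rho^s\mathbb P_3\oplus X^j_{3s}$.*

*Proof.* We have $\mathcal Gv=\rho^{s-1/2}\,\kappa*\psi$, where $\psi=\rho^{s+1/2}v$ and the convolution is in $\xi$.

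(i) The derivatives of $\psi$ up to order $j$ decay with exponent $2s-\frac12>\frac12$. We may put one further derivative on $\kappa$. By (3.3), the derivatives of $\kappa*\psi$ up to order $j+1$ are $O(e^{-|\xi|/2})$, as required.

(ii) By [22], $\mathcal G1=\rho^s/\Gamma(2s+1)$ and $\mathcal G(2x-1)=\rho^s(2x-1)/\Gamma(2s+2)$. So let $v\in X_s^j$. Then $\psi$ decays with exponent $\gamma=2s+\frac12\in(\frac32,\frac52)$. On the whole line write

$$\kappa(\theta)=\kappa_0e^{-\theta/2}+\kappa_1e^{-3\theta/2}+\tilde\kappa(\theta).$$

By (3.3), $e^{\gamma\theta}\tilde\kappa\in L^1(\mathbb R)$. Hence $\kappa*\psi=B_0e^{-\xi/2}+B_1e^{-3\xi/2}+O(e^{-\gamma\xi})$, and the remainder estimate holds for $j$ derivatives. Near $x=1$ this gives

$$\mathcal Gv=\rho^s\Big(\frac{B_0}x+\frac{B_1(1-x)}{x^2}\Big)+\text{a function in }X^j_{3s}.$$

A symmetric expansion holds near $x=0$. Choose the cubic that matches the two smooth factors and their first derivatives at the respective endpoints. The part left over lies in $X^j_{s+2}+X^j_{3s}=X^j_{3s}$. ∎

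**Lemma 3.3.** *Let $\operatorname{Re}p\ge c_0>0$, $\operatorname{Re}(z/p)\ge0$ and $|z|\le C_0|p|^2$. Then, for each $j$ and some $\nu=\nu(j)$,*

$$\|(I+z\mathcal G)^{-1}\|_{L^2\to L^2}\le|p|/c_0,\qquad \|R_zg\|_{X^j_s}\le C|p|^\nu\|g\|_{X^j_{s-1}} .$$

*The conditions on $z$ hold for $z=W(p)$ and for $z=p^2$.*

*Proof.* For $\lambda>0$ we have $\operatorname{Re}\frac{\lambda+z}p\ge\lambda c_0/|p|^2$. Thus $\lambda/|\lambda+z|\le|p|/c_0$, and the first bound follows from the spectral theorem. Consequently $v=R_zg=\mathcal G(I+z\mathcal G)^{-1}g$ is continuous, with $\|v\|_\infty\le C|p|\|g\|_{L^2}$. Since $X^0_{s-1}\subset L^2$, repeated application of Lemma 3.2(i) to $v=\mathcal G(g-zv)$ gives the second bound. The last claim holds because $\operatorname{Re}p^{\alpha-1}>0$ for $1\le\alpha\le2$. ∎

It follows from (3.1) that $u$ is $C^\infty$ in $(0,1)\times\mathbb R$. Now define

$$a(x)=\frac{x^{s-1}(1-x)^s}{\Gamma(s)},\qquad b(x)=a(1-x),\qquad a_z=(I+z\mathcal G)^{-1}a,\qquad b_z=(I+z\mathcal G)^{-1}b .$$

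These functions belong to $L^2$ because $s>\frac12$. They play the role of the first and last columns of a Toeplitz inverse.

**Lemma 3.4.** *For $z\notin(-\infty,-\lambda_1]$, the kernel of $R_z$ satisfies*

$$(\partial_x+\partial_y)R_z(x,y)=a_z(x)a_z(y)-b_z(x)b_z(y) \tag{3.4}$$

*in the sense of distributions on $(0,1)^2$. Moreover,*

$$R_z(x,y)=\int_0^{\min(x,y)}\big[a_z(x-\sigma)a_z(y-\sigma)-b_z(x-\sigma)b_z(y-\sigma)\big]d\sigma . \tag{3.5}$$

*Proof.* Differentiating (3.2) along the lines $y-x=\text{const}\ne0$ gives $\Gamma(s)^{-2}(\rho(x)\rho(y))^{s-1}(1-x-y)$. This is (3.4) for $z=0$. By density,

$$(\mathcal Gg)'=\mathcal Gg'+\langle a,g\rangle a-\langle b,g\rangle b,\qquad g\in H_0^1(0,1).$$

Hence $\mathcal G$ is bounded on $H^1_0$, and $I+z\mathcal G$ is invertible there for small $|z|$. For such $z$ and $g\in H^1_0$, put $v=R_zg$. Applying the last identity to $g-zv=(I+z\mathcal G)^{-1}g$ and using the symmetry of $\mathcal G$, we get

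$$(I+z\mathcal G)v'=\mathcal Gg'+\langle a_z,g\rangle a-\langle b_z,g\rangle b .$$

This proves (3.4) for small $|z|$, and analytic continuation gives it for all stated $z$.

Since $R_z=\mathcal G-z\mathcal G(I+z\mathcal G)^{-1}\mathcal G$, its kernel is continuous and vanishes on the boundary of the square. The difference of the two sides of (3.5) is thus continuous, is annihilated by $\partial_x+\partial_y$, and vanishes for $x=0$ and for $y=0$. It is therefore zero. ∎

## 4 The order barrier

In this section, we prove the lower bound. Two lemmas are needed first. Fix $m\ge1$ and put $q=2m+2$.

**Lemma 4.1.** *There are real $g_1,\dots,g_q\in C_c^\infty(\Omega)$ such that the determinant*

$$\Lambda(z)=\det\Big[\langle a_z,g_j\rangle,\ \langle b_z,g_j\rangle,\ \dots,\ \langle a_z,g_j^{(m)}\rangle,\ \langle b_z,g_j^{(m)}\rangle\Big]_{j=1}^q$$

*satisfies $\Lambda(0)=1$.*

*Proof.* It suffices to show that $a,b,\dots,a^{(m)},b^{(m)}$ are linearly independent on $\Omega$, and then to choose a dual system. A linear relation on $\Omega$ extends to $(0,1)$ by analyticity. Let $l$ be the highest order of derivative in it. As $x\to0$, the function $a^{(l)}$ is asymptotic to a nonzero multiple of $x^{s-1-l}$, because $s$ is not an integer. All other terms are $O(x^{s-l})$, so the coefficient of $a^{(l)}$ vanishes. At $x=1$ the same argument removes $b^{(l)}$, a contradiction. ∎

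This lemma fails for $\beta=2$, where $a$ and $b$ are linear. The next lemma shows that the obstruction is visible on every time interval, however short.

**Lemma 4.2.** *Let $K$ be analytic in $\mathbb C\setminus(-\infty,-\lambda_1]$, with $K(0)\ne0$. Suppose that $K(p^2)$ and $K(W(p))$ are $O(|p|^\nu)$ for $\operatorname{Re}p\ge1$. For an integer $k\ge1$, define $\Phi$ by $\hat\Phi(p)=\hat\chi(p)^kK(W(p))$. Then $\Phi$ is not identically zero on $[0,T]$.*

*Proof.* We have $|\Phi(t)|\le Ce^t$. If $\Phi=0$ on $[0,T]$, then $|\hat\Phi(p)|\le Ce^{-Tp}$ for real $p\ge2$. The assumptions on $\chi$ give $\hat\chi(p)\ge ce^{-Tp/(2k)}$. Hence $|K(W(p))|\le Ce^{-Tp/2}$.

As $p\to\infty$, the function $W(p)$ increases to infinity, and $W(p)=o(p^2)$ by dominated convergence. Thus $\Psi(w)=w^{-\nu}K(w^2)$ is bounded and analytic for $\operatorname{Re}w\ge1$, and decays faster than every exponential on the real axis.

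For $\gamma>0$, apply the Phragmén–Lindelöf principle to $e^{\gamma(w-1)}\Psi(w)$ in the two quadrants of this half-plane. It shows that this function is bounded in the half-plane. It is then bounded by $\sup_{\operatorname{Re}w=1}|\Psi|$, which does not depend on $\gamma$. Letting $\gamma\to\infty$ gives $\Psi=0$, contrary to $K(0)\ne0$. ∎

### 4.1 A lower bound on every grid

**Theorem 4.1.** *Let $1<\beta<2$, $m\ge1$ and $\delta>0$. There are $c,h_0>0$ and a bounded set $\mathcal B\subset\mathcal D$, depending only on $\beta,\omega,T,\Omega,\chi,m,\delta$, with the following property. If $h\le h_0$ and $\tau\le h^\delta$, then every scheme (2.1) of displacement rank at most $2m+1$ satisfies*

$$\max_{0\le n\le N}\big|(e^n[g],\phi)\big|\ge c\,h^{2m}\qquad\text{for some } g,\phi\in\mathcal B .$$

*Proof.* Take $g_1,\dots,g_q$ from Lemma 4.1 and write $g^\sigma(x)=g(x-\sigma)$. Choose $h_0$ so that all $g_j^\sigma$ with $0\le\sigma\le h_0$ are supported in $\Omega$. We will decrease $h_0$ when necessary. Let $\mathcal B$ consist of the functions $g_j$, $g_j^\sigma$ and $(g_j^\sigma-g_j)/\sigma$ for $0<\sigma\le h_0$. Suppose that

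$$|(e^n[g],\phi)|\le\varepsilon h^{2m}\qquad(g,\phi\in\mathcal B,\ 0\le n\le N) \tag{4.1}$$

with $\varepsilon\le\frac14$. We show that $\varepsilon$ is bounded below.

*Step 1: two response matrices.* For the source $\chi g$, put $y[g,\phi](t)=\langle u(\cdot,t),\phi\rangle$ and $\tilde y^n[g,\phi]=(u^n,\phi)$. The function $u\phi$ is smooth and compactly supported in $x$, with bounds uniform over $\mathcal B$ and $[0,T]$. The trapezoidal rule therefore integrates it to every order, and (4.1) gives

$$|\tilde y^n[g,\phi]-y[g,\phi](t_n)|\le(\varepsilon+Ch^2)h^{2m}.$$

Define the $q\times q$ matrix $Y(t)$ by

$$Y_{jk}=\frac{y[g_j^h,g_k^h]-y[g_j,g_k]}h=y\Big[\frac{g_j^h-g_j}h,g_k^h\Big]+y\Big[g_j,\frac{g_k^h-g_k}h\Big],$$

and define $\tilde Y^n$ from $\tilde y^n$ in the same way. The second expression shows that no power of $h$ is lost:

$$|\tilde Y^n_{jk}-Y_{jk}(t_n)|\le(2\varepsilon+Ch^2)h^{2m}. \tag{4.2}$$

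*Step 2: the discrete matrix is singular.* Since $g^h(x_{i+1})=g(x_i)$, formula (2.1) gives

$$\sum_{n\ge0}\tilde Y^n_{jk}\zeta^n=\Big(\sum_{n\ge0}\chi(t_n)\zeta^n\Big)\sum_{i,l}g_k(x_i)(\nabla S)_{il}\,g_j(x_l).$$

This matrix of formal series has rank at most $2m+1<q$, so its determinant is zero.

*Step 3: the exact matrix.* Let $\operatorname{Re}p\ge1$ and $z=W(p)$. Put $\mathbf a(\sigma)=(\langle a_z,g_j^\sigma\rangle)_{j=1}^q$ and $\mathbf b(\sigma)=(\langle b_z,g_j^\sigma\rangle)_{j=1}^q$. By Lemma 3.3, these vectors and all their $\sigma$-derivatives are $O(|p|)$. Differentiating $\langle R_zg_j^\sigma,g_k^\sigma\rangle$ by means of (3.4), and integrating over $0\le\sigma\le h$, we obtain

$$\hat Y(p)=\hat\chi(p)\int_0^1\big[\mathbf a(h\theta)\mathbf a(h\theta)^T-\mathbf b(h\theta)\mathbf b(h\theta)^T\big]d\theta .$$

Expand $\mathbf a(h\theta)$ in the orthonormal Legendre polynomials on $[0,1]$, and denote the coefficient of degree $l$ by $h^l\mathbf a_l$. Taylor's formula and orthogonality give

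$$\mathbf a_l=k_l\,\mathbf a^{(l)}(0)+O(h|p|),$$

with absolute constants $k_l\ne0$. The remainder after degree $m$ has $L^2$ norm $O(h^{m+1}|p|)$ and is orthogonal to $\mathbb P_m$. The same holds for $\mathbf b$. Therefore

$$\hat Y=\hat\chi\,\big(VDV^T+O(h^{2m+2}|p|^2)\big),$$

where

$$V=[\mathbf a_0,\mathbf b_0,\dots,\mathbf a_m,\mathbf b_m],\qquad D=\operatorname{diag}(1,-1,h^2,-h^2,\dots,h^{2m},-h^{2m}).$$

Moreover, $V=O(|p|)$ and $\det V=c_*\Lambda(z)+O(h|p|^q)$, with a constant $c_*\ne0$.

Define $H(t)$ by $\hat H=\hat\chi VDV^T$. It vanishes for $t\le0$, and all its derivatives are bounded on $[0,T]$ uniformly in $h$. By (4.2),

$$\tilde Y^n=H(t_n)+E^n,\qquad |E^n_{jk}|\le\varepsilon'h^{2m},\qquad \varepsilon'=2\varepsilon+Ch^2\le1 . \tag{4.3}$$

*Step 4: comparison of determinants.* Let $d_1\ge\dots\ge d_q=h^{2m}$ be the moduli of the diagonal entries of $D$, and put $\Pi=d_1\cdots d_q$. Form the minors of $H$ with convolution in time as the product. The Cauchy–Binet formula, applied to the Laplace transforms, shows that each minor of order $j$ is $O(d_1\cdots d_j)$ on $[0,T]$. It also gives

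$$\det\nolimits_*H=(-1)^{m+1}c_*^2\,\Pi\,\big(\Phi+O(h)\big),\qquad \hat\Phi=\hat\chi^{\,q}\Lambda(W(p))^2 . \tag{4.4}$$

Next consider the discrete product $(v*_\tau w)^n=\tau\sum_{l=0}^nv^lw^{n-l}$, $0\le n\le N$. It satisfies $\|v*_\tau w\|_\infty\le2T\|v\|_\infty\|w\|_\infty$. For samples of smooth functions vanishing on $t\le0$, it is the trapezoidal rule for a smooth compactly supported integrand. It then differs from the convolution by $O(\tau^\nu)$ for every $\nu$. Since $\tau\le h^\delta$ and $\Pi$ is a fixed power of $h$, the discrete and continuous minors of $H$ differ by $O(h\Pi)$.

By Step 2, the $*_\tau$-determinant of $H+E$ is zero. Expand it in products of complementary minors of $H$ and $E$. By (4.3), a term containing a minor of $H$ of order $j<q$ is at most

$$Cd_1\cdots d_j(\varepsilon'h^{2m})^{q-j}\le C\varepsilon'\Pi .$$

Together with (4.4), this yields

$$\max_{0\le n\le N}|\Phi(t_n)|\le C(\varepsilon+h).$$

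The smooth function $\Phi$ depends neither on the grid nor on the scheme. By Lemmas 3.3, 4.1 and 4.2, it is not identically zero on $[0,T]$. Hence the left side is bounded below for small $h$, and so is $\varepsilon$. ∎

### 4.2 A lower bound for a fixed source

The source in Theorem 4.1 may change with the grid. We now remove this dependence.

**Theorem 4.2.** *Let $1<\beta<2$, $r\ge2$ and $\delta>0$. Consider any sequence of schemes (2.1) of displacement rank at most $r$, with $h\to0$ and $\tau\le h^\delta$. Then for all $g\in\mathcal D$ outside a set of first category,*

$$\limsup_{h\to0}\;h^{-2\lfloor r/2\rfloor}\max_{0\le n\le N}\|e^n[g]\|_{1,\Omega}>0 .$$

*In particular, for such $g$, Toeplitz schemes do not have error $o(h^2)$. If only $m-1$ rows at each end of their matrices are changed, they do not have error $o(h^{2m})$.*

*Proof.* The expression under the upper limit is a continuous seminorm $\mathcal N_h(g)$ on $\mathcal D$. Suppose that the subspace $\{g:\mathcal N_h(g)\to0\}$ is of second category. By the Banach–Steinhaus theorem, the $\mathcal N_h$ are equicontinuous. The subspace is then closed, and hence equals $\mathcal D$.

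By equicontinuity, the convergence is uniform on totally bounded sets. The set $\mathcal B$ is totally bounded by the Arzelà–Ascoli theorem. Since $|(e,\phi)|\le C\|e\|_{1,\Omega}$ for $\phi\in\mathcal B$, this contradicts Theorem 4.1 with $m=\lfloor r/2\rfloor$. The last two assertions follow from Lemma 2.1. ∎

No stability, consistency or symmetry of the scheme was assumed. Pointwise sampling of the source is also inessential. Step 2 remains valid if $F_i^n$ is replaced by $\chi_n\int g(x_i+hy)\,d\varsigma(y)$, with any sequence $\chi_n$ and a fixed finite measure $\varsigma$ of compact support. This covers evaluation at intermediate times and linear finite elements.

## 5 Sharpness for every displacement rank

In this section, we attain the exponent of Theorem 4.1 by applying Gauss quadrature to (3.5). Each Gauss node contributes two to the displacement rank.

**Theorem 5.1.** *Let $1<\beta<2$ and $m\ge1$. On the grid $x_i=ih$, $h=1/M$, there is a scheme (2.1) of displacement rank at most $2m$ such that, for small $h$,*

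$$\max_{0\le n\le N}\ \max_{x_i\in\Omega}|e^n_i[g]|\le C(h^{2m}+\tau^2),$$

*uniformly for $g$ in bounded subsets of $\mathcal D$. For $\tau\le h^m$ the error is $O(h^{2m})$.*

*Proof.* Let $\varphi$ be the cardinal function of piecewise Lagrange interpolation at the $2m$ nearest integers. It is bounded, has compact support, and reproduces $\mathbb P_{2m-1}$. Integrating the identity $\sum_j(y-j)^l\varphi(y-j)=\delta_{l0}$ over $[0,1]$ gives $\int y^l\varphi\,dy=\delta_{l0}$ for $l<2m$.

For $v\in L^1(0,1)$, put $\tilde v(x)=h^{-1}\int_0^1v(y)\varphi\big(\frac{y-x}h\big)dy$. On any lattice $\sigma+h\mathbb Z$ we have $h\sum|\tilde v|\le C\|v\|_{L^1}$. The interpolation error formula gives

$$h\sum_{x\in\sigma+h\mathbb Z}\tilde v(x)\psi(x)=\langle v,\psi\rangle+O\big(h^{2m}\|v\|_{L^1}\|\psi^{(2m)}\|_\infty\big). \tag{5.1}$$

If $v$ is smooth in $(0,1)$, the moment conditions give $\tilde v=v+O(h^{2m})$ on compact subsets.

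Let $\theta_k,\varpi_k$, $1\le k\le m$, be the Gauss nodes and weights on $[0,1]$, and put $\sigma_{lk}=(l+\theta_k)h$. Define

$$\Sigma(z)_{ij}=h^2\sum_{k=1}^m\varpi_k\sum_{l\ge0}\big[\tilde a_z(x_i-\sigma_{lk})\tilde a_z(x_j-\sigma_{lk})-\tilde b_z(x_i-\sigma_{lk})\tilde b_z(x_j-\sigma_{lk})\big].$$

The sums over $l$ are finite. They telescope in $\nabla\Sigma(z)$, which thus has rank at most $2m$.

Let $p,z$ be as in Lemma 3.3. We claim that

$$|(\Sigma(z)g)_i-(R_zg)(x_i)|\le C|p|^\nu h^{2m},\qquad x_i\in\Omega. \tag{5.2}$$

Since $a_z=a-zR_za$, its $L^1$ norm and its interior derivatives are bounded by powers of $|p|$. We suppress these powers and treat only the terms with $a_z$, those with $b_z$ being the same.

Put $B(\sigma)=\int_0^1a_z(y)g(y+\sigma)dy$, a smooth function. By (3.5), the exact contribution is $\int_0^{x_i}a_z(x_i-\sigma)B(\sigma)d\sigma$. By (5.1), the discrete one is

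$$h\sum_k\varpi_k\sum_{l\ge0}\tilde a_z(x_i-\sigma_{lk})B(\sigma_{lk})+O(h^{2m}).$$

Use a smooth cutoff to write $B=B_1+B_2$, where $B_1=0$ for $\sigma\ge x_-/2$ and $B_2=0$ for $\sigma\le x_-/4$. In the part with $B_1$, the argument of $\tilde a_z$ stays in $[x_-/2,x_+]$. We may replace $\tilde a_z$ by $a_z$, and the sum becomes the composite Gauss rule for a smooth integrand. In the part with $B_2$, the sum may be extended to all $l\in\mathbb Z$, and (5.1) applies for each $k$. Both errors are $O(h^{2m})$, which proves (5.2).

In time we use convolution quadrature [23]. Put

$$p_\tau(\zeta)=\frac{(1-\zeta)+\frac12(1-\zeta)^2}\tau,\qquad S(\zeta)=\Sigma\big(W(p_\tau(\zeta))\big).$$

Since $\operatorname{Re}p_\tau>0$ for $|\zeta|<1$, the function $S$ is analytic there, and its Taylor coefficients are real. All minors of $\nabla S$ of order $2m+1$ vanish identically. The numerical solution is

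$$u^n=\frac1{2\pi\mathbf i}\int_{\operatorname{Re}p=1}e^{pt_n}\hat\chi(p)S(e^{-p\tau})g\,dp .$$

For $\zeta=e^{-p\tau}$ we have $|p_\tau|\le2|p|$ and $|p_\tau-p|\le C\tau^2|p|^3$. Harnack's inequality gives $\operatorname{Re}p_\tau\ge c_0>0$. By the resolvent identity and Lemma 3.3,

$$\|R_{W(p_\tau)}g-R_{W(p)}g\|_\infty\le C\tau^2|p|^\nu .$$

Subtracting (3.1) and using (5.2) finishes the proof. ∎

This construction establishes sharpness, but it needs the functions $a_z$ and $b_z$ in advance. For $m=1$ there is a much simpler way to reach the barrier.

## 6 A Toeplitz scheme that attains the barrier

In this section, we use the scheme (2.3) on the shifted grid

$$h=\frac1{M-1+s},\qquad x_i=\Big(i-\frac{1-s}2\Big)h,\qquad 1\le i\le M-1 . \tag{6.1}$$

The matrix to be inverted is still $\mu_0I+\frac\tau2h^{-\beta}G_\beta$, so the GSF solver of [3] applies as it stands. The nodes are exactly the lattice points in $(0,1)$, and $x_{M-i}=1-x_i$. Write $\rho_i=\rho(x_i)\asymp h\min(i,M-i)$.

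We shall use the expansion [24, §5.11]

$$\frac{\Gamma(y+\sigma_1)}{\Gamma(y+\sigma_2)}=\bar y^{\,\sigma}\Big(1+\frac{\sigma(1-\sigma^2)}{24\bar y^2}+O(\bar y^{-4})\Big),\qquad \sigma=\sigma_1-\sigma_2,\quad \bar y=y+\frac{\sigma_1+\sigma_2-1}2 . \tag{6.2}$$

The next three lemmas refer to the grid (6.1). The first two treat the two parts of the decomposition in Lemma 3.2(ii).

**Lemma 6.1.** *If $v\in X^5_{3s}$, then $|(A_hv)_i-(-\Delta)^sv(x_i)|\le Ch^2\rho_i^{s-2}\|v\|_{X^5_{3s}}$.*

*Proof.* The symbols $|2h^{-1}\sin(h\xi/2)|^{2s}$ and $|\xi|^{2s}$ differ by at most $Ch^2|\xi|^{2s+2}$. Thus, for $\phi\in C^5_c(0,1)$ with Fourier transform $\mathcal F\phi$,

$$|(A_h\phi)_i-(-\Delta)^s\phi(x_i)|\le Ch^2\int_{\mathbb R}|\xi|^{2s+2}|\mathcal F\phi(\xi)|\,d\xi . \tag{6.3}$$

Let $v$ have norm one. By symmetry assume that $d=x_i\le\frac12$, and note that $d>3h/4$. Write $v=v_1+v_2$, where $v_1$ is $v$ times a cutoff at scale $d$, equal to one for $|y-x_i|\le d/4$ and to zero for $|y-x_i|\ge d/2$. Then $|\mathcal Fv_1(\xi)|\le Cd^{3s+1}(1+d|\xi|)^{-5}$, and (6.3) bounds the error for $v_1$ by $Ch^2d^{s-2}$.

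For $v_2$ we have $(-\Delta)^sv_2(x_i)=-C_s\int\psi\,dy$, where $\psi(y)=|y-x_i|^{-1-2s}v_2(y)$. By Lemma 2.2 and (6.2), $\hat g_k=-C_s|k|^{-1-2s}(1+O(k^{-2}))$. Since $3s>1$, the zero extension of $\psi$ lies in $W^{2,1}(\mathbb R)$. The trapezoidal error bound shows that the error for $v_2$ is at most

$$Ch^2\Big(h\sum_{j\ne i}|x_j-x_i|^{-3-2s}|v_2(x_j)|+\int|\psi''|\,dy\Big).$$

On the support of $v_2$ we have $|y-x_i|\ge d/4$ and $\rho(y)\le5|y-x_i|$. Hence the terms of the sum are at most $C|x_j-x_i|^{s-3}$, and its contribution is $O(d^{s-2})$. Also $|\psi''|\le C|y-x_i|^{-1-2s}\rho(y)^{3s-2}$ there. By scaling, the integral over $y\le\frac34$ is $O(d^{s-2})$, and the rest is $O(1)$. ∎

The discrete counterpart of $\rho^s$ is

$$w_i=h^{2s}\,\frac{\Gamma(i+s)\,\Gamma(M-i+s)}{\Gamma(i)\,\Gamma(M-i)} .$$

By (6.1) and (6.2),

$$w_i\asymp\rho_i^s,\qquad w_i=\rho_i^s+O(h^2\rho_i^{s-2}). \tag{6.4}$$

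**Lemma 6.2.** *We have $(A_hw)_i=\Gamma(2s+1)$ for all $i$. For each polynomial $P$,*

$$\big(A_h(wP)\big)_i=(-\Delta)^s(\rho^sP)(x_i)+O(h^2)$$

*uniformly in $i$, where $\rho^sP$ is extended by zero.*

*Proof.* Cancelling gamma functions gives

$$h^{-2s}\hat g_{i-j}w_j=\Gamma(2s+1)\frac{\prod_{l<i}(j-l+s)\prod_{l>i}(j-l-s)}{\prod_{l\ne j}(j-l)},$$

where $1\le l\le M-1$. The quotient is the residue at $y=x_j$ of $\Theta_i(y)/(y-x_i)$, with

$$\Theta_i(y)=\prod_{l<i}\frac{y-x_l+sh}{y-x_l}\prod_{l>i}\frac{y-x_l-sh}{y-x_l}.$$

Consequently

$$\big(A_h(wP)\big)_i=\frac{\Gamma(2s+1)}{2\pi\mathbf i}\oint_{|y|=2}\frac{P(y)\Theta_i(y)}{y-x_i}\,dy . \tag{6.5}$$

Since $\Theta_i(\infty)=1$, the first assertion follows.

For $|y|=2$, the logarithm of the first product is

$$\sum_{l<i}\int_{x_l-sh}^{x_l}\frac{d\sigma}{y-\sigma}=sh\sum_{l<i}\frac1{y-(l-\frac12)h}+O(h^2)=s\int_0^{x_i-(1+s)h/2}\frac{d\sigma}{y-\sigma}+O(h^2).$$

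Here we used the midpoint rule twice, together with $x_l-sh/2=(l-\frac12)h$. Likewise, the logarithm of the second product is

$$-s\int_{x_i+(1+s)h/2}^1\frac{d\sigma}{y-\sigma}+O(h^2).$$

Extending both integrals up to $x_i$ adds two terms whose sum is $O(h^2)$. Hence

$$\Theta_i(y)=\exp\Big(s\int_0^{x_i}\frac{d\sigma}{y-\sigma}-s\int_{x_i}^1\frac{d\sigma}{y-\sigma}\Big)+O(h^2).$$

By (6.5), $(A_h(wP))_i=Q(x_i)+O(h^2)$ for a smooth function $Q$ independent of $h$.

To identify $Q$, take $\phi\in C_c^\infty(0,1)$ and let $h\to0$ in $(A_h(wP),\phi)=(wP,A_h\phi)$. By (6.3) and (6.4), we get $\langle Q,\phi\rangle=\langle\rho^sP,(-\Delta)^s\phi\rangle$. Thus $Q=(-\Delta)^s(\rho^sP)$ in $(0,1)$. ∎

**Lemma 6.3.** *Every real grid function satisfies*

$$|v_i|^2\le C\rho_i^{2s-1}(A_hv,v). \tag{6.6}$$

*Moreover, if $|v_j|\le\rho_j^{s-2}$ for all $j$, then $|(A_h^{-1}v)_i|\le C\rho_i^{s-1}$ and $\|A_h^{-1}v\|\le C$.*

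*Proof.* Extend $v$ by zero and express $v_i=v_i-v_0$ by its Fourier series. The Cauchy–Schwarz inequality and Lemma 2.2 give

$$|v_i|^2\le C\,v^TG_\beta v\int_{-\pi}^\pi\frac{\sin^2(i\theta/2)}{|\theta|^{2s}}d\theta\le C(ih)^{2s-1}(A_hv,v).$$

Reflection completes the proof of (6.6).

Let $y$ be the $i$th column of $h^{-1}A_h^{-1}$. Then $y\ge0$ and $(A_hy,y)=y_i$, so $y_i\le C\rho_i^{2s-1}$. The vector $y_iw/w_i-y$ vanishes at index $i$. By Lemma 6.2, its image under $A_h$ is nonnegative at all other indices. A principal submatrix of $A_h$ is an M-matrix, so this vector is nonnegative. By symmetry and (6.4),

$$0\le(A_h^{-1})_{ij}\le Ch\,\rho_i^{s-1}\rho_j^s .$$

Both remaining claims follow from $h\sum_j\rho_j^{2s-2}\le C$, which holds because $s>\frac12$. ∎

### 6.1 Convergence on the shifted grid

**Theorem 6.1.** *Let $1<\beta<2$, let $\omega\in C^2[1,2]$, and let $f$ be a smooth source in the sense of Section 2. The scheme (2.3) on the grid (6.1) satisfies, without any restriction on the step sizes,*

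$$|u_i^n-u(x_i,t_n)|\le C\big(h^2\rho(x_i)^{\beta/2-2}+\tau^2+\Delta\alpha^2\big),\qquad 1\le i\le M-1,\quad 0\le n\le N .$$

*The constant depends only on $\beta$, $T$, and bounds for $\|\omega\|_{C^2}$ and finitely many derivatives of $f$. In particular, the error on $\Omega$ is $O(h^2+\tau^2+\Delta\alpha^2)$.*

*Proof.* Let $\operatorname{Re}p=1$ and $W=W(p)$. Below, $C_p$ denotes a quantity that is independent of the step sizes and decays faster than any power of $|p|$.

After subtraction of its linear interpolant at $0$ and $1$, the function $\hat f$ lies in $X^5_s$. Since $\hat u=\mathcal G(\hat f-W\hat u)$, Lemmas 3.3 and 3.2(ii) give

$$\hat u=\rho^sP+v,\qquad P\in\mathbb P_3,\quad v\in X^5_{3s},$$

with both norms at most $C_p$. Define the grid function

$$\hat\sigma=A_h^{-1}(\mathcal A\hat u)-\hat u,\qquad\text{where }\ \mathcal A\hat u=\hat f-W\hat u .$$

Lemmas 6.1–6.3 show that $A_h^{-1}(\mathcal A\hat u)$ differs from $wP+v$ by at most $C_ph^2\rho_i^{s-1}$ at the $i$th node. By (6.4) and a second use of Lemma 6.3,

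$$|\hat\sigma_i|\le C_ph^2\rho_i^{s-2},\qquad |(A_h^{-1}\hat\sigma)_i|\le C_ph^2\rho_i^{s-1},\qquad \|A_h^{-1}\hat\sigma\|\le C_ph^2 . \tag{6.7}$$

Define a comparison function $U(t)$, which vanishes for $t\le0$, by $\hat U=\hat u+\hat\sigma-WA_h^{-1}\hat\sigma$. Then

$$|U_i(t)-u(x_i,t)|\le Ch^2\rho_i^{s-2},\qquad \|\hat U\|\le C_p,\qquad (W+A_h)\hat U=\hat f-W^2A_h^{-1}\hat\sigma . \tag{6.8}$$

When $U(t_n)$ is inserted in (2.3), it leaves a residual $r(t_n)$. With $\zeta=e^{-p\tau}$,

$$\hat r=\Big[\mu(\zeta)\frac{1-\zeta}\tau-\frac{1+\zeta}2W\Big]\hat U-\frac{1+\zeta}2W^2A_h^{-1}\hat\sigma .$$

Uniformly for $1\le\alpha\le2$,

$$\Big(\frac{1-\zeta}\tau\Big)^{\alpha}\Big(1+\frac{\alpha-1}2(1-\zeta)\Big)=\frac{1+\zeta}2\,p^\alpha+O(\tau^2|p|^4).$$

For $|p|\tau\le1$ this follows from Taylor's formula. Otherwise both terms are $O(|p|^2)$, which suffices. The trapezoidal rule in $\alpha$ adds an error $O(\Delta\alpha^2|p|^4)$. With (6.7), we conclude that

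$$\|r(t)\|+\|r'(t)\|\le C\varepsilon\quad(0\le t\le T),\qquad \varepsilon=h^2+\tau^2+\Delta\alpha^2 .$$

Put $E^n=U(t_n)-u^n$, so that $E^0=0$. Take the inner product of its equation with $E^n-E^{n-1}$ and sum over the time levels. The positivity in Lemma 2.2 and summation by parts give

$$\tfrac12(A_hE^n,E^n)\le(r(t_n),E^n)-\sum_{l=1}^{n-1}\big(r(t_{l+1})-r(t_l),E^l\big)\le C\varepsilon\max_{l\le N}\|E^l\|_\infty .$$

By (6.6), $\max_n\|E^n\|_\infty\le C\varepsilon$. The result now follows from (6.8). ∎

### 6.2 The usual grid

Finally, we show that the shift cannot be omitted.

**Theorem 6.2.** *Let $1<\beta<2$, $\omega\in C^2[1,2]$, and $0\le g\in\mathcal D$ with $g\ne0$. For the source $\chi g$, the scheme (2.3) on the grid $x_i=ih$, $h=1/M$, satisfies*

$$\max_{0\le n\le N}\|e^n[g]\|_{1,\Omega}\ge ch-C(\tau^2+\Delta\alpha^2)$$

*for all sufficiently small $h$ and $\tau$, with $c>0$.*

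*Proof.* Put $\epsilon=(1-s)h/2$ and $L=1-2\epsilon$. The usual grid is the image of (6.1) under $x\mapsto\epsilon+Lx$. Let $u_\epsilon$ solve the problem on $(\epsilon,1-\epsilon)$ with the same source. After rescaling, Theorem 6.1 applies with weight $L^\beta\omega$ and uniform constants. Together with the trapezoidal rule, it gives

$$(e^n[g],g)=\big\langle(u_\epsilon-u)(\cdot,t_n),g\big\rangle+O(h^2+\tau^2+\Delta\alpha^2).$$

The Laplace transform of $\langle u_\epsilon,g\rangle$ is $\hat\chi(p)\,\Xi(\epsilon,W(p))$, where

$$\Xi(\epsilon,z)=L^{1+\beta}\langle R_{L^\beta z}\,g_\epsilon,g_\epsilon\rangle,\qquad g_\epsilon(x)=g(\epsilon+Lx).$$

By Lemma 3.3 and $\partial_zR_z=-R_z^2$, the $\epsilon$-derivatives of $\Xi$ grow at most polynomially in $|p|$ for $z=W(p)$ and for $z=p^2$, $\operatorname{Re}p\ge1$. Hence

$$\langle u_\epsilon-u,g\rangle=\epsilon\Phi+O(\epsilon^2),\qquad \hat\Phi=\hat\chi\,K(W(p)),\qquad K(z)=\partial_\epsilon\Xi(0,z).$$

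The Green function of $(\epsilon,1-\epsilon)$ is (3.2) with $v=(x-\epsilon)(1-\epsilon-y)/(L(y-x))$. Its derivative at $\epsilon=0$ is $-a(x)a(y)-b(x)b(y)$. Therefore

$$K(0)=-\langle a,g\rangle^2-\langle b,g\rangle^2<0 .$$

By Lemma 4.2, $\max_n|\Phi(t_n)|$ is bounded below for small $\tau$, and the theorem follows. ∎

## 7 An exact example

We report no computations. The effect of the shift can be checked in closed form for a steady problem.

**Example 7.1.** The equation $\mathcal Au=\Gamma(\beta+1)$ has the solution $u=\rho^s$. The identity $A_hw=\Gamma(2s+1)$ of Lemma 6.2 does not depend on the value of $h$, so $w$ is the discrete solution on both grids. For even $M$, both grids have $x_{M/2}=\frac12$, and

$$\frac{w_{M/2}}{u(1/2)}=(2h)^{2s}\Big(\frac{\Gamma(M/2+s)}{\Gamma(M/2)}\Big)^2 .$$

Formula (6.2) gives the following relative errors at the midpoint.

| Grid | Step size | Relative error |
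|---|---|---|
| usual | $h=1/M$ | $-2s(1-s)\,h+O(h^2)$ |
| shifted | $h=1/(M-1+s)$ | $\frac13s(1-s^2)\,h^2+O(h^4)$ |

The orders agree with Theorems 6.1 and 6.2. Both leading coefficients vanish at $\beta=2$.

## 8 Conclusion

In this paper, we studied linear time-invariant schemes on uniform grids for the one-dimensional problem (1.1)–(1.2) with $1<\beta<2$. For smooth interior sources that are flat at $t=0$, and time steps bounded by a power of $h$, the best interior spatial order at displacement rank $r\ge2$ is exactly $2\lfloor r/2\rfloor$. The Toeplitz structure that permits the Gohberg–Semencul formula therefore limits the order to two. For $C^2$ weights, the scheme of [3] reaches this limit after a shift of its grid, with no change to the solver.

Two questions remain open. We have not shown that order $2m$, $m\ge2$, can be attained by changing only $m-1$ rows at each end of a Toeplitz scheme. Also, our argument does not cover the two-dimensional problem of [3], where the displacement rank is no longer bounded independently of the grid.
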